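\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{thmtools,thm-restate}
\usepackage[shortlabels]{enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\CA}{\mathcal{A}}
\newcommand{\CD}{\mathcal{D}}
\newcommand{\CE}{\mathcal{E}}
\newcommand{\CN}{\mathcal{N}}
\newcommand{\fc}{\mathrm{fc}}
\newcommand{\steer}{\mathrm{steer}}
\newcommand{\aug}{\mathrm{aug}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\one}{\mathbf{1}}
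\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\inter}{int}
\DeclareMathOperator{\relint}{relint}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\range}{Range}
\DeclareMathOperator{\spn}{span}

\title{On the Test Error of Linear Equivariant Steerable Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Linear steerable networks satisfy a better generalization bound than fully-connected networks. We ask whether they make fewer errors. For noiseless invariant labels and a continuous input density that meets the decision boundary, we show that each test error is asymptotic to a constant over the sample size. Within explicit universal factors, the constants are given by the dimension $k$ of the invariant subspace and the input dimension $d$. The steerable network therefore wins whenever $d\ge 2.56k$, and it never loses by a factor of more than $2.56$. But it can lose: on an exactly invariant mixture of two Gaussians, it makes more than $1.99$ times as many errors at every large sample size. Finally, for non-unitary group actions we prove a zero--one law for the event that data augmentation returns exactly the steerable classifier.
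\end{abstract}

\section{Introduction}
\label{sec:intro}

A network can usually fit its training data in many ways, and its accuracy on new data depends on which fit the training algorithm selects. For linear networks on separable data this selection is understood. Gradient flow on a fully-connected network approaches the direction of the hard-margin support vector machine (SVM) \citep{soudry,ji}.

When the labels are invariant under a group, the symmetry can be built into the architecture \citep{cohen}. \citet{chenzhu} showed that a linear steerable network then approaches the SVM of the orbit-averaged inputs. For a unitary action, data augmentation produces the same classifier. They also proved a generalization bound in which the radius $R$ of the inputs is replaced by the smaller radius $\overline R$ of the averaged inputs. This suggests that symmetry always helps, by an amount set by $\overline R/R$ rather than by the size of the group.

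Two upper bounds, however, do not say which of two classifiers is more accurate. Does the steerable network actually make fewer errors, and by how much? An answer needs a lower bound for one network and an upper bound for the other on the same distribution, with constants good enough to compare.

We answer the question at large sample sizes, for inputs with a continuous density that meets the decision boundary. Let $d$ be the input dimension and $k$ the dimension of the invariant subspace. We show that the expected test errors on $n$ samples are asymptotic to $e_\fc/n$ and $e_\steer/n$, where, whatever the density,
\[
0.392\,(d-1)\le e_\fc\le d-\tfrac12,\qquad 0.392\,(k-1)\le e_\steer\le k-\tfrac12 .
\]
Both constants are defined by a random linear program, and its analysis leads to three conclusions.
\begin{itemize}
\item The gain from symmetry is of order $d/k$, which is $|G|$ when the group permutes the coordinates freely. It is unchanged when the non-invariant part of the input is rescaled.
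\item A true symmetry can nearly \emph{double} the test error at all large sample sizes, whether it is imposed by the architecture or by augmentation. It cannot multiply the error of the network by more than $2.56$ asymptotically.
\item For a non-unitary action, the probability that augmentation returns \emph{exactly} the steerable classifier tends to $0$ or to $1$. An algebraic condition on the representation decides which.
\end{itemize}

The second conclusion has no counterpart for smooth estimators. There, \citet{dobriban} proved that augmentation by an exact symmetry never increases the asymptotic covariance. We return to this comparison in Section~\ref{sec:related}.

\section{Related work}
\label{sec:related}

\textbf{Learning curves of the SVM.} The classical leave-one-out argument bounds the expected error by about $d/n$, so our upper bounds are essentially known. Optimal high-probability bounds are due to \citet{bousquet} in terms of dimension and to \citet{hanneke} in terms of margin. Lower bounds of order $d/n$, for a worst-case target, are known for uniform \citep{long} and log-concave \citep{balcan} inputs. For Gaussian inputs with $n$ proportional to $d$, the error was computed by the replica method \citep{okkn,engel} and later by Gaussian comparison \citep{montanari,deng}. For large $n/d$ it is about $0.5005\,d/n$, against $0.442\,d/n$ for the Bayes rule \citep{opperhaussler}. Our lower bound has the constant $0.392$ and holds at the given target for every regular density.

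Several of our tools come from this literature and from stochastic geometry. \citet{amari} found that a new label carries about $d/n$ nats of information regardless of the distribution, and \citet{hks} related information gain to prediction error. Poisson limits of estimators defined by linear programs appear in \citet{knight}, and Poisson hyperplanes model one-bit measurements in \citet{baccelli}.

\textbf{The benefit of invariance.} Exact gains are known for least squares \citep{elesedy} and kernel regression \citep{mei}. The dimension $k$ also governs the storage capacity of invariant linear classifiers \citep{farrell}. On the negative side, \citet{shao} show that augmentation is not an optimal PAC learner, and \citet{huang} show that it can increase the variance of some statistics.

\textbf{Comparison to \citet{dobriban} and \citet{lawrence}.} The first of these works proves asymptotic variance reduction for regular M-estimators. The second shows that augmentation always helps underparameterized least squares on Gaussian inputs. It finds harm near the interpolation threshold and for overparameterized models with asymmetric inputs. In our example the distribution is exactly invariant, the labels are noiseless, and $n\to\infty$ in fixed dimension. The harm arises because the SVM is determined by a few extreme samples, so that it is not a regular estimator.

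\section{Background and problem setup}
\label{sec:setup}

We recall the three classifiers to be compared, specify the data, and introduce the limiting problem. Proofs are in the appendix.

\subsection{Group actions and limit classifiers}

Let a finite group $G$ act on $\R^d$ through a representation $\rho$, and write $gx$ for $\rho(g)x$. The action is \emph{unitary} if every $\rho(g)$ is orthogonal; we do not assume this. Put
\[
\CA=\frac1{|G|}\sum_{g\in G}\rho(g),\qquad V=\range(\CA),\qquad W=\ker\CA,\qquad k=\dim V,\qquad r=d-k .
\]
Then $\CA$ is the projection onto the invariant subspace $V$ along $W$. We assume $k,r\ge1$.

For a finite set $X$ with $0\notin\conv X$, let $q(X)$ be the point of $\conv X$ nearest to the origin. It is the unique $q\in\conv X$ with $\ip qz\ge\|q\|^2$ for all $z\in X$, and it points in the max-margin direction. Given samples $(x_i,y_i)_{i\le n}$, put $z_i=y_ix_i$ and define unit vectors by
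\begin{equation}
\label{eq:classifiers}
\beta_\fc\propto q(\{z_i\}_{i}),\qquad
\beta_\steer\propto\CA^\top q(\{\CA z_i\}_{i}),\qquad
\beta_\aug\propto q(\{gz_i\}_{i,g}).
\end{equation}

\begin{theorem}[{\citealp[Theorem 4.1, Corollaries 4.3 and 5.1]{chenzhu}}]
\label{thm:cz}
Train by gradient flow on the summed exponential loss, and suppose that the loss falls below $1$. Then a linear fully-connected network converges in direction to $\beta_\fc$, or to $\beta_\aug$ if the data are augmented by $G$. A linear steerable network whose first layer is the $G$-lifting map converges in direction to $\beta_\steer$. For unitary $\rho$ we have $\beta_\aug=\beta_\steer$.
\end{theorem}

The networks enter our analysis only through \eqref{eq:classifiers}.

\subsection{Regular distributions}

The samples are drawn independently from a distribution $\CD$. The test error of $\beta$ is $\err(\beta)=\Prob_{(x,y)\sim\CD}[y\ip\beta x\le0]$.

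\begin{definition}
\label{def:regular}
The distribution $\CD$ is \emph{regular} if
\begin{enumerate}[(i)]
\item $y=\sign\ip{\beta_0}x$ for a unit vector $\beta_0$ with $\CA^\top\beta_0=\beta_0$;
\item $x$ has a continuous density $p$ with $p(x)\le C(1+\|x\|)^{-d-1}$ for some $C$;
\item $p$ is not identically zero on the decision boundary $H=\beta_0^\perp$.
\end{enumerate}
Its \emph{boundary law} $\mu$ is the probability measure on $H$ with density $(p(\xi)+p(-\xi))/\lambda$, where $\lambda>0$ is the normalizing constant.
\end{definition}

Condition (i) says that the labels are invariant. It implies that $W\subset H$ and that the classifiers \eqref{eq:classifiers} exist almost surely. We call $\CD$ \emph{$G$-invariant} if $(gx,y)$ has law $\CD$ for every $g$. Our general results do not need this property, and our counterexample has it.

\subsection{A random linear program}

For large $n$, only samples within distance $O(1/n)$ of $H$ matter. For $w,\xi\in H$, the classifier $\lambda n\beta_0+w$ gives the point $z=\frac{s}{\lambda n}\beta_0+\xi$ the score $s+\ip w\xi$. This motivates the following problem.

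Call a probability measure $\mu$ on an $m$-dimensional Euclidean space \emph{admissible} if it is even, absolutely continuous, and has a finite first moment. Boundary laws are admissible. Let $\Pi$ be a Poisson process on $(0,\infty)\times\R^m$ with intensity $ds\,\mu(d\xi)$, and put
\begin{equation}
\label{eq:lp}
M(w)=\inf_{(s,\xi)\in\Pi}\big(s+\ip w\xi\big),\qquad T=\max_w M(w),\qquad w^*=\operatorname*{arg\,max}_w M(w).
\end{equation}
The intensities of the points that score below $t$ and below $0$ are
\[
\Lambda(t,w)=\int(t-\ip w\xi)_+\,\mu(d\xi),\qquad N(w)=\Lambda(0,w)=\frac12\int|\ip w\xi|\,\mu(d\xi).
\]
The \emph{error constant} of $\mu$ is $e(\mu)=\E N(w^*)$. We allow $m=0$, in which case $\mu$ is a point mass and $e(\mu)=0$.

\begin{restatable}{proposition}{proplp}
\label{prop:lp}
Let $\mu$ be admissible on $\R^m$.
\begin{enumerate}[(a)]
\item Almost surely $M$ is continuous, $\{M>0\}$ is bounded, and $w^*$ exists and is unique.
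\item $\E\Lambda(T,w^*)=m+1$, $\E T<\infty$, and $m+1-\E T\le e(\mu)\le m+\frac12$.
\item $e(L_*\mu)=e(\mu)$ for every linear isomorphism $L$.
\end{enumerate}
\end{restatable}

\section{Test error of linear steerable networks}
\label{sec:main}

Let $h(u)=-u\log u-(1-u)\log(1-u)$, with natural logarithms, and define
\begin{equation}
\label{eq:Cplus}
C_+=2\int_0^{1/2}\frac{h(u)}u\,du=\frac{\pi^2}6+2\log2-\log^22=2.5507\ldots
\end{equation}

\begin{restatable}{theorem}{thmmain}
\label{thm:main}
Let $\CD$ be regular with boundary law $\mu$. Put $e_\fc=e(\mu)$ and $e_\steer=e(\CA_*\mu)$, where $\CA_*\mu$ is regarded as a measure on $H\cap V$.
\begin{enumerate}[(a)]
\item As $n\to\infty$, we have $n\,\E\err(\beta_\fc)\to e_\fc$ and $n\,\E\err(\beta_\steer)\to e_\steer$.
\item The limits satisfy
\[
\frac{d-1}{C_+}\le e_\fc\le d-\frac12,\qquad \frac{k-1}{C_+}\le e_\steer\le k-\frac12 .
\]
\end{enumerate}
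\end{restatable}

The main content is the lower bound. The classifiers consistent with the data form a convex cell, and in the limit the target is uniformly distributed in this cell. A scaling argument gives the rate at which new labels reduce the logarithm of its volume. Convexity prevents this information from being carried mostly by labels that are easy to predict. Hence any rule that selects a point from the geometry of the data must make errors at a comparable rate.

Dividing the bounds in (b), and using $C_+>2$, gives the following comparison.

\begin{corollary}
\label{cor:compare}
For every regular distribution:
\begin{enumerate}[(a)]
\item $e_\steer<C_+\,e_\fc$;
\item if $d\ge C_+k$, then $e_\steer<e_\fc$;
\item if $G$ permutes the coordinates freely, so that $d=|G|k$, and $k\ge2$, then
\[
\frac{|G|}{C_+}\le\frac{e_\fc}{e_\steer}\le C_+|G|\,\frac k{k-1}.
\]
\end{enumerate}
In particular, for a free permutation action with $|G|\ge3$, the steerable network has the smaller expected error for all large $n$.
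\end{corollary}

\begin{remark}
\label{rem:stretch}
Replace $x$ by $Lx$, where $L=\CA+c(I-\CA)$ and $c>0$. This stretches the non-invariant part of the input by $c$, and for bounded inputs it sends $\overline R/R$ to $0$ as $c\to\infty$. The boundary law becomes $L_*\mu$. By Proposition~\ref{prop:lp}(c), neither $e_\fc$ nor $e_\steer$ changes.
\end{remark}

\section{A true symmetry can nearly double the error}
\label{sec:hurt}

One might expect Corollary~\ref{cor:compare}(a) to hold with the constant $1$, at least for $G$-invariant distributions. We show that the best constant is within $28\%$ of $C_+$.

Let $\zeta$ be a standard normal variable and put $I_j(\kappa)=\E(\kappa+\zeta)_+^j$. Let $\kappa_*\approx0.6388$ be the positive root of $I_1(\kappa)=\kappa I_2(\kappa)$, and define
\[
C_-=\sqrt{2\pi}\,I_1(\kappa_*)\approx1.998 .
\]
Its reciprocal is the Gaussian constant $0.5005$ of Section~\ref{sec:related}.

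\begin{restatable}{theorem}{thmhurt}
\label{thm:hurt}
For every $\delta>0$ there is $k_0$ with the following property. For every representation of a finite group with $\min(k,r)\ge k_0$, there is a regular $G$-invariant distribution, whose inputs are a mixture of two centered Gaussians, such that
\[
e_\steer\ge(1-\delta)\,k,\qquad e_\fc\le(1+\delta)\,\frac d{C_-}.
\]
\end{restatable}

Together with Theorem~\ref{thm:main}, this locates the worst case for each representation. As $\min(k,r)\to\infty$,
\begin{equation}
\label{eq:sandwich}
(C_--o(1))\,\frac kd\ \le\ \sup_{\CD}\frac{e_\steer}{e_\fc}\ \le\ (C_++o(1))\,\frac kd ,
\end{equation}
where the supremum is over regular $G$-invariant distributions. Every nontrivial finite group has unitary representations with $r$ large and $k/d$ close to $1$. Theorem~\ref{thm:cz} therefore gives the following.

\begin{corollary}
\label{cor:double}
Every nontrivial finite group has a unitary representation and a regular $G$-invariant distribution such that, for all sufficiently large $n$,
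\[
\E\err(\beta_\steer)=\E\err(\beta_\aug)>1.99\;\E\err(\beta_\fc).
\]
\end{corollary}

The distribution is the following one, with $\varepsilon$ small.

\begin{example}
\label{ex:mixture}
Using a $G$-invariant inner product, choose linear coordinates $x=(\sigma,u,v)\in\R\times\R^{k-1}\times\R^r$ in which $G$ fixes $(\sigma,u)$ and acts orthogonally on $v$. Then $\CA x=(\sigma,u,0)$. Let $\sigma$ be standard normal and $y=\sign\sigma$. Independently, draw $(u,v)$ from
\[
\mu_\varepsilon=\omega_1\,\CN\big(0,\operatorname{diag}(I,\varepsilon^2I)\big)+\omega_2\,\CN\big(0,\operatorname{diag}(\varepsilon^2I,I)\big),
\qquad \omega_1=\frac{k-1}{d-1},\quad\omega_2=\frac r{d-1}.
\]
Orbit averaging collapses the second component almost onto the $\sigma$-axis. There it holds the margin at a very small value while saying almost nothing about the tilt of the boundary. The steerable network tilts to gain a tiny amount of margin on this component, and in doing so gives up nearly all of its margin on the first. The fully-connected network uses the coordinates $v$, which are independent of the label, to keep a wide margin on both.
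\end{example}

\begin{remark}
\label{rem:margin}
The bound of \citet{chenzhu} concerns bounded inputs with a positive margin. The phenomenon occurs there too, over arbitrarily long ranges of $n$. Stretch the example in Corollary~\ref{cor:double} by any $c$, as in Remark~\ref{rem:stretch}, and let its inequality hold for $n\ge n_0$. Now condition on the invariant event
\[
\{|\sigma|\ge1/K,\ \|\CA x\|\le K,\ \|x-\CA x\|\le cK\}.
\]
The new distribution is bounded, has a positive margin, and has $\overline R/R\le1/c$. Each expected error changes by at most $n+1$ times the probability removed. So for any $n_1$, a large $K$ preserves the inequality for all $n_0\le n\le n_1$.
\end{remark}

\section{A zero--one law for the equivalence with data augmentation}
\label{sec:aug}

For non-unitary $\rho$, \citet[Example 5.3]{chenzhu} give a data set with $\beta_\aug\ne\beta_\steer$, and they restore equality by changing the inner product. We determine when this change is needed for a large random sample.

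Let $\R[G]^k$ be the sum of $k$ copies of the regular representation. Say that a real irreducible representation is \emph{in excess} if it occurs more often in $\rho$ than in $\R[G]^k$. Let $\CE$ be the projection of $\R^d$ onto the sum of the isotypic components in excess, along the remaining ones. The trivial representation is never in excess, so $\CE\CA=0$.

\begin{restatable}{theorem}{thmaug}
\label{thm:aug}
For every regular distribution,
\[
\lim_{n\to\infty}\Prob[\beta_\aug=\beta_\steer]=
\begin{cases}1&\text{if }\CE\CA^\top=0,\\ 0&\text{otherwise.}\end{cases}
\]
\end{restatable}

For unitary $\rho$ we have $\CA^\top=\CA$, in agreement with Theorem~\ref{thm:cz}. The condition also holds far from the unitary case.

\begin{example}
Suppose that $\rho$ is a permutation representation written in an arbitrary basis, as when pixel permutations are observed through an invertible linear preprocessing. The permutation action has $k$ orbits, and each spans a representation that embeds in $\R[G]$. Hence $\CE=0$, and augmentation returns exactly the steerable classifier with probability tending to $1$. This covers the representation in the example of Chen and Zhu.
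\end{example}

\begin{example}
Let $G=\mathbb Z_2$ act by a non-orthogonal involution $J$. If $r\le k$, then $\CE=0$. If $r>k$, then $\CE=I-\CA$, and $\CE\CA^\top=\CA^\top-\CA\CA^\top\neq0$ because $\CA$ is not symmetric. The limit is therefore $1$ if $\operatorname{tr}J\ge0$ and $0$ if $\operatorname{tr}J<0$.
\end{example}

\section{Conclusion and future work}

We compared the test errors of linear steerable and fully-connected networks directly. At large sample sizes their ratio is the ratio of dimensions, up to universal factors. Those factors cannot be dropped, since a true symmetry can nearly double the error. The same limit analysis decides when augmentation by a non-unitary action reproduces the steerable network.

We have not closed the gap between $1.998$ and $2.551$ in \eqref{eq:sandwich}. In high dimension, symmetry always helps when $k/d<0.392$ and can hurt when $k/d>0.501$. A free action of $\mathbb Z_2$, such as a mirror flip, has $k/d=1/2$ and remains undecided. We conjecture that $e(\mu)\ge(1-o(1))\,m/C_-$ uniformly over admissible $\mu$, which would make the left side of \eqref{eq:sandwich} sharp. Our limits are also taken for a fixed distribution, and we give no bound on the sample size at which they become accurate.

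\begin{thebibliography}{99}\small
\bibitem[Amari(1993)]{amari} S. Amari. A universal theorem on learning curves. \emph{Neural Networks}, 6, 1993.
\bibitem[Baccelli and O'Reilly(2019)]{baccelli} F. Baccelli and E. O'Reilly. The stochastic geometry of unconstrained one-bit data compression. \emph{Electronic Journal of Probability}, 24, 2019.
\bibitem[Balcan and Long(2013)]{balcan} M.-F. Balcan and P. Long. Active and passive learning of linear separators under log-concave distributions. \emph{COLT}, 2013.
\bibitem[Bousquet et al.(2020)]{bousquet} O. Bousquet, S. Hanneke, S. Moran, and N. Zhivotovskiy. Proper learning, Helly number, and an optimal SVM bound. \emph{COLT}, 2020.
\bibitem[Chen et al.(2020)]{dobriban} S. Chen, E. Dobriban, and J. H. Lee. A group-theoretic framework for data augmentation. \emph{JMLR}, 21, 2020.
\bibitem[Chen and Zhu(2023)]{chenzhu} Z. Chen and W. Zhu. On the implicit bias of linear equivariant steerable networks. \emph{NeurIPS}, 2023. arXiv:2303.04198.
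\bibitem[Cohen and Welling(2017)]{cohen} T. Cohen and M. Welling. Steerable CNNs. \emph{ICLR}, 2017.
\bibitem[Deng et al.(2019)]{deng} Z. Deng, A. Kammoun, and C. Thrampoulidis. A model of double descent for high-dimensional binary linear classification. arXiv:1911.05822, 2019.
\bibitem[Elesedy and Zaidi(2021)]{elesedy} B. Elesedy and S. Zaidi. Provably strict generalisation benefit for equivariant models. \emph{ICML}, 2021.
\bibitem[Engel and Van den Broeck(2001)]{engel} A. Engel and C. Van den Broeck. \emph{Statistical Mechanics of Learning}. Cambridge University Press, 2001.
\bibitem[Farrell et al.(2022)]{farrell} M. Farrell, B. Bordelon, S. Trivedi, and C. Pehlevan. Capacity of group-invariant linear readouts from equivariant representations. \emph{ICLR}, 2022.
\bibitem[Gordon(1988)]{gordon} Y. Gordon. On Milman's inequality and random subspaces which escape through a mesh in $\R^n$. In \emph{Geometric Aspects of Functional Analysis}. Springer, 1988.
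\bibitem[Hanneke and Kontorovich(2026)]{hanneke} S. Hanneke and A. Kontorovich. Sharp margin-based generalization bounds for realizable SVM. arXiv:2609.17845, 2026.
\bibitem[Haussler et al.(1994)]{hks} D. Haussler, M. Kearns, and R. Schapire. Bounds on the sample complexity of Bayesian learning using information theory and the VC dimension. \emph{Machine Learning}, 14, 1994.
\bibitem[Huang et al.(2022)]{huang} K. H. Huang, P. Orbanz, and M. Austern. Data augmentation in the underparameterized and overparameterized regimes. arXiv:2202.09134, 2022.
\bibitem[Ji and Telgarsky(2020)]{ji} Z. Ji and M. Telgarsky. Directional convergence and alignment in deep learning. \emph{NeurIPS}, 2020.
\bibitem[Knight(2001)]{knight} K. Knight. Limiting distributions of linear programming estimators. \emph{Extremes}, 4, 2001.
\bibitem[Last and Penrose(2017)]{last} G. Last and M. Penrose. \emph{Lectures on the Poisson Process}. Cambridge University Press, 2017.
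\bibitem[Lawrence et al.(2025)]{lawrence} H. Lawrence, E. Hofgard, V. Portilheiro, Y. Chen, T. Smidt, and R. Walters. To augment or not to augment? Diagnosing distributional symmetry breaking. arXiv:2510.01349, 2025.
\bibitem[Long(1995)]{long} P. Long. On the sample complexity of PAC learning half-spaces against the uniform distribution. \emph{IEEE Transactions on Neural Networks}, 6, 1995.
\bibitem[Mei et al.(2021)]{mei} S. Mei, T. Misiakiewicz, and A. Montanari. Learning with invariances in random features and kernel models. \emph{COLT}, 2021.
\bibitem[M{\o}ller and Zuyev(1996)]{moller} J. M{\o}ller and S. Zuyev. Gamma-type results and other related properties of Poisson processes. \emph{Advances in Applied Probability}, 28, 1996.
\bibitem[Montanari et al.(2019)]{montanari} A. Montanari, F. Ruan, Y. Sohn, and J. Yan. The generalization error of max-margin linear classifiers. arXiv:1911.01544, 2019.
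\bibitem[Opper and Haussler(1991)]{opperhaussler} M. Opper and D. Haussler. Generalization performance of Bayes optimal classification algorithm for learning a perceptron. \emph{Physical Review Letters}, 66, 1991.
\bibitem[Opper et al.(1990)]{okkn} M. Opper, W. Kinzel, J. Kleinz, and R. Nehl. On the ability of the optimal perceptron to generalise. \emph{Journal of Physics A}, 23, 1990.
\bibitem[Pr\'ekopa(1973)]{prekopa} A. Pr\'ekopa. On logarithmic concave measures and functions. \emph{Acta Scientiarum Mathematicarum}, 34, 1973.
\bibitem[Shao et al.(2022)]{shao} H. Shao, O. Montasser, and A. Blum. A theory of PAC learnability under transformation invariances. \emph{NeurIPS}, 2022.
\bibitem[Soudry et al.(2018)]{soudry} D. Soudry, E. Hoffer, M. S. Nacson, S. Gunasekar, and N. Srebro. The implicit bias of gradient descent on separable data. \emph{JMLR}, 19, 2018.
\bibitem[Thrampoulidis et al.(2015)]{toh} C. Thrampoulidis, S. Oymak, and B. Hassibi. Regularized linear regression: a precise analysis of the estimation error. \emph{COLT}, 2015.
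\end{thebibliography}

\appendix

\section{Proofs in Section~\ref{sec:setup}}

We use the Campbell and multivariate Mecke formulas for Poisson processes; see \citet{last}.

\proplp*

\begin{proof}
\textbf{Part (a).} For every $K$, the region $\{s\le K(1+\|\xi\|)\}$ has finite intensity. Hence on each ball $M$ is a minimum of finitely many affine functions. The marks $\xi$ are almost surely dense in the support of $\mu$, which is symmetric and spans $\R^m$. So finitely many of them have $0$ in the interior of their convex hull, and $M(w)\to-\infty$ as $\|w\|\to\infty$. Thus $\{M>0\}$ is bounded and a maximizer exists.

At a maximizer, call a point of $\Pi$ \emph{active} if it attains the infimum in \eqref{eq:lp}. Optimality means that $0$ is in the convex hull of the active marks. Almost surely any $m$ marks are linearly independent, any $m+1$ are affinely independent, and no $m+2$ of the equations $s+\ip w\xi=t$ have a common solution $(t,w)$. So there are exactly $m+1$ active points, and $0$ is interior to the simplex spanned by their marks. Every other $w$ gives one of these points a smaller score, which proves uniqueness.

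\textbf{Part (b).} For a tuple $(s_i,\xi_i)_{i\le m+1}$ with affinely independent marks, let $(t,w)$ solve
\begin{equation}
\label{eq:solve}
s_i+\ip w{\xi_i}=t,\qquad i=1,\dots,m+1 .
\end{equation}
A tuple of points of $\Pi$ is the active one exactly when $0\in\inter\conv\{\xi_i\}$ and no point of $\Pi$ scores below $t$. By the Mecke formula, the active tuple, listed in random order, has the probability density
\begin{equation}
\label{eq:density}
f_\infty=\frac1{(m+1)!}\,\one\big[0\in\inter\conv\{\xi_i\}\big]\,e^{-\Lambda(t,w)}\prod_{i=1}^{m+1}\mu(\xi_i),
\end{equation}
where $\mu(\cdot)$ also denotes the density of $\mu$. For fixed marks, $\Lambda(t,w)$ is positively homogeneous of degree one in $(s_1,\dots,s_{m+1})$. Rescaling these variables gives $\E e^{-\theta\Lambda(T,w^*)}=(1+\theta)^{-m-1}$ for $\theta\ge0$. So $\Lambda(T,w^*)$ has a gamma law with mean $m+1$, as in the results of \citet{moller}.

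For $t\ge0$, the difference $(t-a)_+-(-a)_+$ lies in $[0,t]$ and equals $t$ when $a\le0$. Since $\mu$ is even,
\[
N(w)+t/2\le\Lambda(t,w)\le N(w)+t .
\]
Also $T\ge M(0)$, and $M(0)$ is exponential with mean $1$. Taking expectations at $(T,w^*)$ proves the remaining claims.

\textbf{Part (c).} The substitution $\xi\mapsto L\xi$, $w\mapsto L^{-\top}w$ preserves every score.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}

\thmmain*

We first prove convergence, and then the lower bound. We use Scheff\'e's lemma in the following form. If $f$ is a probability density, $f_n\ge0$, $\int f_n\le1$, and $f_n\to f$ almost everywhere on $\{f>0\}$, then
\begin{equation}
\label{eq:scheffe}
\int|f_n-f|\le2\int(f-f_n)_+\longrightarrow0 .
\end{equation}

Say that $d$ of the points $z_1,\dots,z_n$ form the \emph{support tuple} if they are affinely independent, the point $q$ of their affine hull nearest to $0$ is in the relative interior of their convex hull, and all other points satisfy $\ip q{z_j}>\|q\|^2$. In that case $q=q(\{z_i\})$, so there is at most one support tuple.

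\begin{lemma}
\label{lem:limit}
Let $\CD$ be regular. The support tuple exists with probability tending to $1$. List it in random order and write its points as $\frac{s_i}{\lambda n}\beta_0+\xi_i$ with $\xi_i\in H$. Then the sub-probability density $f_n$ of $(s_i,\xi_i)_{i\le d}$ converges to \eqref{eq:density}, with $m=d-1$, almost everywhere and in $L^1$. Moreover $n\,\E\err(\beta_\fc)\to e(\mu)$.
\end{lemma}

\begin{proof}
The point $z=yx$ has density $\tilde p(z)=p(z)+p(-z)$ on $\{\ip{\beta_0}z>0\}$. Fix a tuple $(s_i,\xi_i)$ with affinely independent marks, and write $z_i=\frac{s_i}{\lambda n}\beta_0+\xi_i$. Let $(t,w)$ solve \eqref{eq:solve} and put $\beta_n=\lambda n\beta_0+w$. The affine hull of the $z_i$ is $\{\ip{\beta_n}{\cdot}=t\}$, and its nearest point to $0$ is
\begin{equation}
\label{eq:foot}
q=t\beta_n/\|\beta_n\|^2\longrightarrow0 .
\end{equation}
By independence of the samples,
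\[
f_n=\binom nd(\lambda n)^{-d}\;\one\big[q\in\relint\conv\{z_i\}\big]\,\Big(1-\Prob\big[\ip qz\le\|q\|^2\big]\Big)^{n-d}\prod_{i=1}^d\tilde p(z_i).
\]
The barycentric coordinates of $q$ with respect to the $z_i$ converge to those of $0$ with respect to the $\xi_i$. So for almost every tuple the indicator converges to $\one[0\in\inter\conv\{\xi_i\}]$. When this limit is $1$, the number $t$ is a convex combination of the $s_i$ and is positive. Then
\[
n\,\Prob\big[\ip qz\le\|q\|^2\big]
=\frac1\lambda\int_H\int_0^{(t-\ip w\xi)_+}\tilde p\Big(\frac s{\lambda n}\beta_0+\xi\Big)\,ds\,d\xi
\longrightarrow\Lambda(t,w),
\]
by dominated convergence and Definition~\ref{def:regular}(ii). Hence $f_n\to f_\infty$ almost everywhere, and in $L^1$ by \eqref{eq:scheffe}. In particular $\int f_n\to1$.

The same integral with $0$ in place of $t$ shows that $n\err(\beta_n)\to N(w)$ for each fixed tuple. Therefore $n\err(\beta_\fc)$ converges in distribution to $N(w^*)$. It remains to prove uniform integrability.

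Say that $z$ \emph{violates} $q$ if $\ip qz<\|q\|^2$; a misclassified point does so. For each finite set $X$, Carath\'eodory's theorem gives $B(X)\subset X$ with $|B(X)|\le d+1$ and $q(X)\in\conv B(X)$. Deleting points outside $B(X)$ does not change $q(X)$. Now let $X$ consist of $n+2$ samples, and call an ordered pair of distinct points \emph{bad} if both violate the nearest point of the other $n$. One point $z$ of a bad pair must lie in $B(X)$, and the other must then lie in $B(X\setminus\{z\})$. So there are at most $2(d+1)^2$ bad pairs. By exchangeability,
\[
\E\big[\err(\beta_\fc)^2\big]\le\Prob[(z_{n+1},z_{n+2})\text{ is bad}]\le\frac{2(d+1)^2}{(n+1)(n+2)} .
\]
Thus $n\err(\beta_\fc)$ is bounded in $L^2$, and its mean converges.
\end{proof}

\begin{lemma}
\label{lem:logconcave}
Let $F$ be the distribution function of a nonzero linear functional of a uniform point in a bounded open convex set. Then
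\[
\int_\R h(F(s))\,ds\le C_+\int_\R\min\{F(s),1-F(s)\}\,ds .
\]
\end{lemma}

\begin{proof}
Marginals of log-concave functions are log-concave \citep{prekopa}. Hence $F'$, $F$ and $1-F$ are log-concave, and $F'$ is continuous and positive where $0<F<1$. In particular $\psi=(F/F')\circ F^{-1}$ is nondecreasing. The function $h(u)/u$ is decreasing, since $h$ is concave and $h(0)=0$. Substituting $u=F(s)$ and applying Chebyshev's integral inequality for oppositely monotone functions,
\[
\int_{\{F\le1/2\}}h(F)\,ds=\int_0^{1/2}\frac{h(u)}u\,\psi(u)\,du\le C_+\int_0^{1/2}\psi(u)\,du=C_+\int_{\{F\le1/2\}}F\,ds .
\]
The same argument applies to $1-F$ on $\{F\ge1/2\}$.
\end{proof}

\begin{lemma}
\label{lem:lower}
Every admissible $\mu$ on $\R^m$ satisfies $e(\mu)\ge m/C_+$.
\end{lemma}

\begin{proof}
Assume $m\ge1$, and identify $(s,\xi)\in\R\times\R^m$ with the affine function $\ell(w)=s+\ip w\xi$. Let $\Xi$ be a Poisson process on $\R\times\R^m$ with intensity $\nu=\frac12ds\,\mu(d\xi)$. Since $\mu$ is even, replacing $\ell$ by $-\ell$ whenever $\ell(0)<0$ turns $\Xi$ into $\Pi$. Hence
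\[
Z=\{w:\ell(w)\ell(0)>0\text{ for all }\ell\in\Xi\}=\{M>0\}
\]
is a bounded open convex set containing $0$, and $w^*$ is the maximizer of $\inf_{\ell\in\Xi}|\ell|$ on $Z$. Write $|\cdot|$ for volume. For any affine function $\ell$, put $P_\ell=|Z\cap\{\ell>0\}|/|Z|$.

\textbf{Step 1: the origin is uniform in its cell.} The shifts $\theta_a\ell=\ell(\cdot+a)$ preserve $\nu$. We have $a\in Z(\Xi)$ if and only if $-a\in Z(\theta_a\Xi)$. In that case $Z(\theta_a\Xi)=Z(\Xi)-a$ and $w^*(\theta_a\Xi)=w^*(\Xi)-a$. For measurable $\Phi\ge0$, Fubini's theorem and shift invariance give
\begin{equation}
\label{eq:transport}
\E\,\frac1{|Z|}\int_Z\Phi(\theta_a\Xi)\,da=\int_{\R^m}\E\,\frac{\one[-a\in Z]\,\Phi(\Xi)}{|Z|}\,da=\E\,\Phi(\Xi).
\end{equation}
The same proof applies if $\Phi$ also depends on an independent shift-invariant process, shifted together with $\Xi$.

\textbf{Step 2: prediction error.} Note that $N(w-a)=\nu\{\ell:\ell(a)\ell(w)<0\}$. Apply \eqref{eq:transport} to $\Phi=N(w^*)$. Since $\ell(w^*)\ne0$ for $\nu$-almost every $\ell$,
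\begin{equation}
\label{eq:bayes}
e(\mu)=\E\int\frac{|\{a\in Z:\ell(a)\ell(w^*)<0\}|}{|Z|}\,\nu(d\ell)\ \ge\ \E\int\min\{P_\ell,1-P_\ell\}\,\nu(d\ell).
\end{equation}

\textbf{Step 3: information gain.} Let $\Xi'$ be an independent Poisson process with intensity $\varepsilon\nu$, and let $Z'\subset Z$ be the cell of the origin for $\Xi\cup\Xi'$. By scaling, $(1+\varepsilon)Z'$ has the law of $Z$. So
\[
X=\log|Z|\qquad\text{and}\qquad Y=\log|Z'|+m\log(1+\varepsilon)
\]
have the same law, and $X-Y\ge-m\log(1+\varepsilon)$. Let $X_K,Y_K$ be their truncations to $[-K,K]$. Then $\E(X_K-Y_K)_+=\E(X_K-Y_K)_-$, and $(X_K-Y_K)_\pm$ increases to $(X-Y)_\pm$. Hence $\E(X-Y)=0$, that is,
\[
\E\log\big(|Z|/|Z'|\big)=m\log(1+\varepsilon).
\]
Apply \eqref{eq:transport} to $\Phi=\log(|Z|/|Z'|)$. The average over $a\in Z$ is the entropy of the partition of $Z$ by the finitely many hyperplanes of $\Xi'$ that meet it. By subadditivity of entropy, this is at most $\sum_{\ell\in\Xi'}h(P_\ell)$. Campbell's formula gives $m\log(1+\varepsilon)\le\varepsilon\,\E\int h(P_\ell)\,\nu(d\ell)$. Letting $\varepsilon\to0$,
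\begin{equation}
\label{eq:info}
m\le\E\int h(P_\ell)\,\nu(d\ell).
\end{equation}

For fixed $Z$ and $\xi\ne0$, the map $s\mapsto P_{(s,\xi)}$ is the distribution function of $-\ip a\xi$ with $a$ uniform in $Z$. By Lemma~\ref{lem:logconcave}, the right side of \eqref{eq:info} is at most $C_+$ times the right side of \eqref{eq:bayes}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For $\beta_\fc$, combine Lemma~\ref{lem:limit}, Lemma~\ref{lem:lower} and Proposition~\ref{prop:lp}(b), with $m=d-1$. None of these uses the group.

By \eqref{eq:classifiers}, $\err(\beta_\steer)$ is the test error of the SVM in $V$ for the distribution of $(\CA x,y)$. Here $y=\sign\ip{\beta_0}{\CA x}$, so the decision boundary in $V$ is $H\cap V$. The density of $\CA x$ at $u\in V$ is proportional to $\int_Wp(u+v)\,dv$. Since $\|u+v\|$ is comparable to $\|u\|+\|v\|$, this density is continuous and is $O((1+\|u\|)^{-k-1})$. Since $H=(H\cap V)\oplus W$, it is not identically zero on $H\cap V$, and its boundary law is $\CA_*\mu$. The same three results therefore apply in $V$, with $m=k-1$.
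\end{proof}

\section{Proof of Theorem~\ref{thm:hurt}}

\thmhurt*

Put $I_0(\kappa)=\Prob[\zeta\le\kappa]$. Gaussian integration by parts gives $I_2=\kappa I_1+I_0$ and $I_3=\kappa I_2+2I_1$. The function $\kappa I_2-I_1$ is negative at $0$ and has derivative $3\kappa I_1$, so it has a unique positive root $\kappa_*$. At $\kappa=0.638$ we have $I_1>0.7964>0.7953>\kappa I_2$. Hence $\kappa_*>0.638$ and $C_->1.996$. Define
\[
b_*=1/I_1(\kappa_*),\qquad\tau_*=\kappa_*b_*,\qquad\text{and note that}\quad I_3(\kappa_*)=3/b_* .
\]

We need Gordon's inequality in the following form.

\begin{lemma}[\citealp{gordon,toh}]
\label{lem:gordon}
Let $S_1\subset\R^l$ and $S_2\subset\R^j$ be compact and let $\psi:S_1\to\R$ be continuous. Let $X\in\R^{l\times j}$, $\zeta\in\R^l$ and $\eta\in\R^j$ have independent standard normal entries. Then
\[
\Prob\Big[\min_{\alpha\in S_1}\max_{w\in S_2}\big(\alpha^\top Xw+\psi(\alpha)\big)<0\Big]
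\le2\,\Prob\Big[\min_{\alpha\in S_1}\max_{w\in S_2}\big(\|w\|\ip\zeta\alpha+\|\alpha\|\ip\eta w+\psi(\alpha)\big)\le0\Big].
\]
\end{lemma}

\begin{lemma}
\label{lem:gauss}
Let $T_j$ be the value of \eqref{eq:lp} for the standard Gaussian measure on $\R^j$. For every $\tau<\tau_*$, we have $\Prob[T_j\ge\tau j]\to1$ as $j\to\infty$.
\end{lemma}

\begin{proof}
We may write $\tau=\kappa_*b$ with $0<b<b_*$. Put $L=bj$ and $t=\kappa_*L=\tau j$. List the points of $\Pi$ as $(s_i,\xi_i)$ with $s_1<s_2<\cdots$. The $\xi_i$ are independent standard Gaussian vectors, independent of $(s_i)$.

Condition on $(s_i)$ and apply Lemma~\ref{lem:gordon} to the matrix with rows $\xi_1,\dots,\xi_l$. Take $S_1$ to be the nonnegative unit vectors, $S_2$ the sphere of radius $L$, and $\psi(\alpha)=\sum_i\alpha_i(s_i-t)$. For every $l$, the min-max on the right is at least
\[
L\|\eta\|-\sqrt Q,\qquad\text{where}\quad Q=\sum_{i\ge1}(t-s_i-L\zeta_i)_+^2 .
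\]
Unconditionally, $Q$ is a sum over a marked Poisson process. Its mean is $L^3I_3(\kappa_*)/3=L^2j\,b/b_*$ and its variance is $L^5I_5(\kappa_*)/5$. So $Q/(L^2j)\to b/b_*<1$ in probability, while $\|\eta\|^2/j\to1$. Hence, with probability $1-o(1)$ uniformly in $l$,
\[
\max_{\|w\|\le L}\sum_{i\le l}\alpha_i\big(s_i+\ip w{\xi_i}-t\big)\ge0\qquad\text{for all }\alpha\in[0,\infty)^l .
\]
By the minimax theorem on the product of the simplex and the ball, some $w$ with $\|w\|\le L$ then has $s_i+\ip w{\xi_i}\ge t$ for all $i\le l$. The sets of such $w$ are compact and decrease in $l$. Letting $l\to\infty$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hurt}]
The distribution of Example~\ref{ex:mixture} is regular and $G$-invariant. By Proposition~\ref{prop:lp}(c) we may compute in the coordinates $(u,v)$. Thus $e_\fc=e(\mu_\varepsilon)$ and $e_\steer=e(\overline\mu_\varepsilon)$, where $\overline\mu_\varepsilon$ is the $u$-marginal of $\mu_\varepsilon$.

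We couple the programs for all $\varepsilon$. Let $\gamma$ be the standard Gaussian measure on $\R^{k-1}\times\R^r$. For $i=1,2$, let $\Pi_i$ be independent Poisson processes with intensities $\omega_i\,ds\,d\gamma$, and put
\[
M_i(w,w')=\inf_{(s,u,v)\in\Pi_i}\big(s+\ip wu+\ip{w'}v\big).
\]
These functions are continuous. The values of \eqref{eq:lp} for $\mu_\varepsilon$ and $\overline\mu_\varepsilon$ can be realized as
\[
T(\varepsilon)=\max_{w,w'}\min\{M_1(w,\varepsilon w'),M_2(\varepsilon w,w')\},\qquad
\overline T(\varepsilon)=\max_w\min\{M_1(w,0),M_2(\varepsilon w,0)\}.
\]
Put $T'=\max_wM_1(w,0)$ and $T''=\max_{w'}M_2(0,w')$. By scaling, they have the laws of $(d-1)T_{k-1}/(k-1)$ and $(d-1)T_r/r$. Both are integrable by Proposition~\ref{prop:lp}(b).

\textbf{The steerable network.} Since $\overline T(\varepsilon)>0$, its maximizer lies in $\{w:M_1(w,0)>0\}$. This set is bounded and does not depend on $\varepsilon$. Hence $\limsup_{\varepsilon\to0}\overline T(\varepsilon)\le M_2(0,0)$, which is exponential with mean $1/\omega_2$. As $\overline T(\varepsilon)\le T'$, the reverse Fatou lemma and Proposition~\ref{prop:lp}(b) give
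\[
\liminf_{\varepsilon\to0}e(\overline\mu_\varepsilon)\ge k-\frac1{\omega_2}=(k-1)\Big(1-\frac1r\Big).
\]
This exceeds $(1-\delta)k$ when $k_0$ is large.

\textbf{The fully-connected network.} For $t,b\ge0$, put $\Psi(t,b)=\E(t+b\zeta)_+$. This function is continuous, convex, homogeneous of degree one, and strictly increasing in each variable. Also $\Psi(\tau_*,b_*)=b_*I_1(\kappa_*)=1$. We can therefore fix $\tau\in(0,\tau_*)$, depending only on $\delta$, such that
\begin{equation}
\label{eq:tau}
\Psi\big(\tau,(1+\delta)b_*\big)>1 .
\end{equation}
Evaluating at the maximizers for $T'$ and $T''$ shows that $\liminf_{\varepsilon\to0}T(\varepsilon)\ge\min\{T',T''\}$. By Lemma~\ref{lem:gauss}, $\E\min\{T',T''\}>\tau d$ when $k_0$ is large. By Fatou's lemma, $\E T(\varepsilon)\ge\tau d$ for all small $\varepsilon$.

It remains to convert a large margin into a small error. For $w\in\R^{d-1}$, let $b_1,b_2$ be the standard deviations of $\ip w\xi$ under the two components of $\mu_\varepsilon$. Then $\sqrt{2\pi}\,N(w)=\omega_1b_1+\omega_2b_2$, and by convexity
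\[
\Lambda(t,w)=\omega_1\Psi(t,b_1)+\omega_2\Psi(t,b_2)\ge\Psi\big(t,\sqrt{2\pi}\,N(w)\big).
\]
Evaluate this at the optimum of \eqref{eq:lp}. Proposition~\ref{prop:lp}(b) and Jensen's inequality give
\[
d\ge\Psi\big(\E T(\varepsilon),\sqrt{2\pi}\,e(\mu_\varepsilon)\big)\ge d\,\Psi\big(\tau,\sqrt{2\pi}\,e(\mu_\varepsilon)/d\big).
\]
By \eqref{eq:tau}, $e(\mu_\varepsilon)<(1+\delta)\,b_*d/\sqrt{2\pi}=(1+\delta)\,d/C_-$. Both bounds of the theorem hold for all sufficiently small $\varepsilon$.
\end{proof}

\section{Proof of Theorem~\ref{thm:aug}}

\thmaug*

For $\mathbf v=(v_1,\dots,v_k)\in W^k$, let $U(\mathbf v)=\spn\{gv_i:g\in G,\ i\le k\}$. Like every subrepresentation, it is preserved by the isotypic projections. A representation is generated by $k$ vectors exactly when it is a quotient of $\R[G]^k$. By complete reducibility, this means that none of its multiplicities exceeds the corresponding one in $\R[G]^k$.

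\begin{lemma}
\label{lem:generic}
\begin{enumerate}[(a)]
\item For almost every $\mathbf v\in W^k$, we have $W\cap\ker\CE\subset U(\mathbf v)$.
\item If $a\in\range(\CE)$ is nonzero, then $a\notin U(\mathbf v)$ for almost every $\mathbf v\in W^k$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The representation $W_0=W\cap\ker\CE$ is generated by some $k$ vectors. So some maximal minor of the matrix with columns $g(I-\CE)v_i\in W_0$ is a nonzero polynomial in $\mathbf v$. Off its zero set these columns span $W_0$, and they belong to $U(\mathbf v)$.

(b) Choose an isotypic component $Y$ in excess on which $a$ has a nonzero projection. After projecting, we may assume that $a\in Y$ and $\mathbf v\in Y^k$. Then $U(\mathbf v)\ne Y$ for every $\mathbf v$.

Let $\Gamma$ be the space of equivariant linear maps $Y\to Y$. The span of $\{gLa:g\in G,\ L\in\Gamma\}$ is a nonzero subrepresentation preserved by $\Gamma$. It equals $Y$, because $\Gamma$ maps any irreducible subrepresentation of $Y$ onto any other. Hence for each $\mathbf v$, the set $\{L\in\Gamma:La\in U(\mathbf v)\}$ is a proper subspace of $\Gamma$. Almost every $L\in\Gamma$ is invertible. By Fubini's theorem, there is thus an invertible $L\in\Gamma$ with $La\notin U(\mathbf v)$ for almost every $\mathbf v$. Equivalently $a\notin U(L^{-1}\mathbf v)$ for almost every $\mathbf v$, and the claim follows by a linear change of variables.
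\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:aug}]
Write $z_j=\overline z_j+v_j$ with $\overline z_j=\CA z_j$ and $v_j\in W$. As in the proof of Theorem~\ref{thm:main}, Lemma~\ref{lem:limit} applies in $V$. So with probability tending to $1$ the points $\overline z_j$ have a support tuple, which we label $1,\dots,k$ in random order. We work on this event. Given all the $\overline z_j$, the vectors $v_1,\dots,v_k$ are independent with densities
\begin{equation}
\label{eq:conditional}
v\longmapsto\tilde p(\overline z_i+v)\Big/\int_W\tilde p(\overline z_i+v')\,dv' .
\end{equation}

Let $\overline q=q(\{\overline z_j\})$ and $\beta=\CA^\top\overline q$. Then $\ip\beta{gz_j}=\ip{\overline q}{\overline z_j}\ge\|\overline q\|^2$, with equality exactly when $j\le k$. So the hyperplane $\{\ip\beta\cdot=\|\overline q\|^2\}$ supports the convex hull of the augmented sample along the face
\[
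F=\conv\{gz_i:g\in G,\ i\le k\}.
\]
The point of this hyperplane nearest to $0$ is $q=\|\overline q\|^2\beta/\|\beta\|^2$. Since $\overline q$ also lies on the hyperplane, $\|q\|\le\|\overline q\|$. We claim that
\begin{equation}
\label{eq:criterion}
\beta_\aug=\beta_\steer\iff q\in F .
\end{equation}
If $q\in F$, then $q$ is the nearest point of the whole hull. Conversely, if the nearest point of the hull is a positive multiple of $\beta$, then it minimizes $\ip\beta\cdot$ over the hull. It therefore lies in $F$ and equals $q$.

\textbf{Case 1: $\CE\CA^\top=0$.} Let $(s_i,u_i)$, with $u_i\in H\cap V$, be the rescaled coordinates of $\overline z_i$ from Lemma~\ref{lem:limit}. For fixed $(s_i,u_i)$ we have $\overline z_i\to u_i$. So the densities \eqref{eq:conditional} converge pointwise to probability densities wherever the limit density \eqref{eq:density} is positive. By \eqref{eq:scheffe}, the law of $(s_i,u_i,v_i)_{i\le k}$ converges in total variation to an absolutely continuous law under which $0$ is interior to $\conv\{u_i\}$ in $H\cap V$.

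The condition $q\in F$ depends only on this tuple and on $n$. It is therefore enough to verify it for all large $n$ when the tuple is fixed. By Lemma~\ref{lem:generic}(a), we may assume that $W\cap\ker\CE\subset U(\mathbf v)$.

By \eqref{eq:foot}, $\overline q\to0$, and hence $q\to0$. Since $\ip{\overline q}{\CA q}=\ip\beta q=\|\overline q\|^2$, the point $\CA q$ lies in the affine hull of the $\overline z_i$. Write $\CA q=\sum_i\alpha_i\overline z_i$ with $\sum_i\alpha_i=1$. The $\alpha_i$ converge to the barycentric coordinates of $0$ with respect to the $u_i$. So for large $n$ they all exceed a fixed $\alpha>0$.

Each orbit $Gv_i$ has average $0$. Hence $\conv(Gv_i)$ contains a neighborhood of $0$ in its span, and the Minkowski sum $K=\sum_i\conv(Gv_i)$ contains a neighborhood of $0$ in $U(\mathbf v)$. The hypothesis gives $\CE q=0$, so $q-\CA q\in W\cap\ker\CE\subset U(\mathbf v)$. This vector tends to $0$. For large $n$ it therefore lies in $\alpha K\subset\sum_i\alpha_i\conv(Gv_i)$, and
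\[
q\in\sum_i\alpha_i\big(\overline z_i+\conv(Gv_i)\big)=\sum_i\alpha_i\conv(Gz_i)\subset F .
\]

\textbf{Case 2: $\CE\CA^\top\ne0$.} Since $\ker\CA^\top=V^\perp$, the map $\CE\CA^\top$ is nonzero on $V$. Choose a nonzero $c\in V$ orthogonal to $V\cap\ker(\CE\CA^\top)$. If $\CE\beta=0$, then $c\perp\overline q$, so $c$ lies in the span of the $k-1$ differences $\overline z_i-\overline z_1$. For any fixed $k$ samples this has probability zero. Hence $\CE\beta\ne0$ almost surely.

If $q\in F$, then $\CE q\in U(\mathbf v)$, and so $\CE\beta\in U(\mathbf v)$. But $\CE\beta$ is a function of the $\overline z_j$, and given these, $\mathbf v$ has a density by \eqref{eq:conditional}. By Lemma~\ref{lem:generic}(b), the event $q\in F$ has probability zero. By \eqref{eq:criterion}, $\Prob[\beta_\aug=\beta_\steer]$ is at most the probability that the support tuple does not exist, which tends to $0$.
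\end{proof}

\end{document}
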